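# Last-Iterate Guarantees for CRPO Hold with Two Constraints and Fail with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-rectified policy optimization (CRPO) solves safe reinforcement learning problems by switching between natural policy gradient steps on the reward and on a violated constraint. Its $\mathcal O(1/\sqrt T)$ guarantee concerns a policy drawn at random from those that passed the feasibility test. We ask when the last such policy is equally good, and show that the number of constraints decides. With exact evaluation and at most two constraints, the last accepted policy has error $\mathcal O(1/\sqrt T)$ on every feasible tabular problem. This needs neither Slater's condition nor a coverage assumption. With three constraints, for every large $T$ there is a one-state, eight-action problem on which every policy accepted after the first quarter of training is suboptimal by a constant. If the critic may err by order $1/\sqrt T$, the threshold drops from two constraints to one. Finally, raising the tolerance toward the end of training restores convergence for any number of constraints.

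## 1 Introduction

In safe reinforcement learning (SRL), an agent maximizes a reward while keeping several expected costs below given limits. The policy that is deployed is usually the one held at the end of training. Many guarantees, however, apply only to an average over the whole run.

For **primal-dual** methods the difference is well documented. Their multipliers react with a delay, and their policies can oscillate even when the average converges (Moskovitz et al., 2023; Ding et al., 2023). The **primal** method CRPO of Xu, Liang and Lan (2021) was designed to avoid this delay. It has no dual variables, and it stops correcting a constraint as soon as the constraint is met. One might therefore expect its late policies to be reliable. Yet its theory covers only a uniform draw from all the policies it accepted. This leaves two questions.

▷ Can the random draw in CRPO be replaced by the last accepted policy?

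▷ When it cannot, what goes wrong, and how can the algorithm be repaired?

This paper answers both in the tabular setting.

### 1.1 Main Contributions

**A Sharp Threshold:** Let $p$ be the number of constraints, and let the stepsize and tolerance be of order $1/\sqrt T$, as in Xu et al. (2021). The worst-case error of the last accepted policy is as follows (Theorems 1–3).

| | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| Exact critic | $\Theta(1/\sqrt T)$ | $\Theta(1/\sqrt T)$ | $\Theta(1)$ |
| Critic error of order $1/\sqrt T$ | $\Theta(1/\sqrt T)$ | $\Theta(1)$ | $\Theta(1)$ |

The main result is the upper bound for two constraints. It applies to the unmodified algorithm, with any rule for choosing among violated constraints. It has no logarithmic factor in $T$ and no dependence on the number of states. No constant stepsize and tolerance extend it to three constraints (Corollary 1).

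**An Explanation and a Repair:** Every CRPO iterate nearly maximizes a Lagrangian whose weights are the step counts so far. These counts never decrease, so a constraint keeps its weight after it becomes slack. Two other constraints can then hold the policy in a bad position. A rising tolerance prevents this for every $p$ (Theorem 4).

With exact evaluation, Theorems 1 and 4 give last-iterate accuracy $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations. To our knowledge, the best earlier bound for a single-loop method without coverage assumptions is $\tilde{\mathcal O}(\epsilon^{-3.5})$, and it requires Slater's condition (Lu et al., 2026).

### 1.2 Related Work

**Last Iterates in Safe RL:** Regularized primal-dual methods have last-iterate complexity $\tilde{\mathcal O}(\epsilon^{-6})$ (Ding et al., 2023) and $\tilde{\mathcal O}(\epsilon^{-4})$ (Mondal and Aggarwal, 2026, who also count samples). Lu et al. (2026) reach $\tilde{\mathcal O}(\epsilon^{-3.5})$ after a warm start, and $\tilde{\mathcal O}(\epsilon^{-2})$ with an inner loop. Under coverage assumptions, equal or faster rates are known with instance-dependent constants (Ding et al., 2023; Montenegro et al., 2024), or by solving a regularized MDP at each dual update (Ying et al., 2022; Gladin et al., 2023). Gu et al. (2024) discuss oscillation in CRPO and propose softer switching. We know of no published last-iterate analysis of CRPO itself.

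**Finite-Time Analysis of First-Order Methods:** The switching scheme goes back to Polyak (1967); see also Lan and Zhou (2020). Its step counts are known to give dual certificates for the averaged iterate (Bayandina et al., 2018). The link between natural policy gradient and entropy regularization appears in Neu et al. (2017), and Müller and Cayci (2024) prove a continuous-time, single-reward counterpart of inequality (5) below.

Our proofs borrow three ideas. Charging the discretization error to the change in value comes from Agarwal et al. (2021). Comparing with an earlier iterate comes from Shamir and Zhang (2013). The halving stages of Theorem 4 follow Jain et al. (2019). Our counterexample is close in spirit to those of Cai et al. (2024) for learning in games.

## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process

Consider an MDP with finite spaces $\mathcal S$ and $\mathcal A$, where $|\mathcal A|\ge2$, kernel $\mathsf P$, initial distribution $\xi$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$. The reward $c_0$ and the costs $c_1,\dots,c_p$ map $\mathcal S\times\mathcal A$ to $[-1,1]$. Their value, action-value and advantage functions are $V^i_\pi$, $Q^i_\pi$ and $A^i_\pi$, so $|Q^i_\pi|\le H$.

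The visitation measure is $\nu_\pi(s,a)=(1-\gamma)\sum_h\gamma^h\Pr(s_h=s,a_h=a)$, with state marginal $\nu_\pi(s)$. We use the normalized returns $J_i(\pi)=\langle\nu_\pi,c_i\rangle$. The performance difference lemma (Kakade and Langford, 2002) states that for all policies $z,\pi$,
$$J_i(z)-J_i(\pi)=\langle\nu_z,A^i_\pi\rangle.\tag{1}$$

### 2.2 Safe Reinforcement Learning Problem

The problem is to maximize $J_0(\pi)$ subject to $J_i(\pi)\le d_i$ for $i=1,\dots,p$. We assume only that it is feasible. Let $\pi^*$ be a solution, and write $\operatorname{gap}(\pi)=J_0(\pi^*)-J_0(\pi)$.

### 2.3 Natural Policy Gradient

Under the softmax parameterization, a natural policy gradient step of signed size $\beta$ on $J_i$ maps $\pi$ to
$$\pi^{i,\beta}(a|s)=\pi(a|s)\exp\big(\beta A^i_\pi(s,a)-e(s)\big),\tag{2}$$
where $e(s)$ normalizes. Jensen's inequality and Hoeffding's lemma give $0\le e(s)\le\beta^2H^2/2$. We measure distances and gradient sizes by
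$$D(z\|\pi)=\sum_s\nu_z(s)\,\mathrm{KL}\big(z(\cdot|s)\,\|\,\pi(\cdot|s)\big),\qquad \sigma_i(\pi)=\langle\nu_\pi,(A^i_\pi)^2\rangle^{1/2}\le H .$$

## 3 CRPO and Its Implicit Multipliers

> **Algorithm 1: CRPO (Xu et al., 2021).** Start from the uniform policy $\pi_0$. For $t=0,\dots,T-1$:
>
> 1. Obtain estimates $\bar Q^i_t$ of $Q^i_{\pi_t}$, and set $\bar J_{i,t}=(1-\gamma)\mathbb E_{\xi\cdot\pi_t}[\bar Q^i_t]$.
> 2. If $\bar J_{i,t}\le d_i+\eta$ for every $i\ge1$, add $t$ to $\mathcal N_0$ and set $i_t=0$, $\beta_t=\alpha$. Otherwise let $i_t$ be any index that fails this test, and set $\beta_t=-\alpha$.
> 3. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta_t\bar Q^{i_t}_t(s,a))$.

Times in $\mathcal N_0$ and their policies are called *accepted*. The original output is a uniformly drawn accepted policy. We study the last accepted policy, $\pi_{\rm last}$. The critic has *error* $\delta$ if $\|\bar Q^i_t-Q^i_{\pi_t}\|_\infty\le\delta$ for all $i$ and $t$. Accepted policies violate no constraint by more than $\eta+\delta$, so the issue is their reward.

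Define the *gain* of a policy $z$ at time $t$ by
$$G_t(z)=\frac{\beta_t}{\alpha}\big(J_{i_t}(z)-J_{i_t}(\pi_t)\big).$$
For a time interval $[k,l)$, let $n_i$ count its steps with $i_t=i$, and let $e_t$ be the normalizer in (2) for $\pi_t^{i_t,\beta_t}$. Put
$$\mathcal L(z)=n_0J_0(z)-\sum_{i\ge1}n_iJ_i(z),\qquad \mathcal E(z)=\sum_{t=k}^{l-1}\langle\nu_z,e_t\rangle\in\Big[0,\tfrac12(l-k)\alpha^2H^2\Big].\tag{3}$$

**Lemma 1.** *If $\delta=0$, then for every policy $z$,*
$$D(z\|\pi_l)+\alpha\sum_{t=k}^{l-1}G_t(z)=D(z\|\pi_k)+\mathcal E(z),\tag{4}$$
$$D(z\|\pi_l)+\alpha\big(\mathcal L(z)-\mathcal L(\pi_l)\big)\le D(z\|\pi_k)+\mathcal E(z).\tag{5}$$
*For general $\delta$, (4) holds up to an error $2\alpha\delta(l-k)$ and (5) up to an error $4\alpha\delta(l-k)$.*

Equation (4) is the standard regret identity. Inequality (5) concerns the single policy $\pi_l$. With $k=0$, it says that $\pi_l$ nearly maximizes the Lagrangian with multipliers $n_i/n_0$. Hence $\pi_l$ is nearly optimal when every constraint used so far is close to its threshold. Trouble can arise only when a constraint has been used and is now slack.

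## 4 Convergence Analysis of the Last Iterate

### 4.1 At Most Two Constraints

The **main technical challenge** is that two constraints can undo each other's corrections. A *round*, meaning the interval between consecutive accepted times, can then last $\Theta(T)$ steps and move the policy by a constant. We must show that such rounds cannot spoil the reward.

**Theorem 1.** *Let $p\le2$ and $\delta=0$. There is a constant $C_\gamma$, bounded by a fixed polynomial in $H$, with the following property. If*
$$\alpha\le\frac{(1-\gamma)^2}{64\sqrt T}\qquad\text{and}\qquad \eta\ge\frac{\log|\mathcal A|}{\alpha T}+C_\gamma\alpha,$$
*then $\mathcal N_0\ne\emptyset$ and*
$$\operatorname{gap}(\pi_{\rm last})\le\frac{\log|\mathcal A|}{\alpha T}+C_\gamma\alpha,\qquad J_i(\pi_{\rm last})-d_i\le\eta\quad(1\le i\le p).$$

With $\alpha,\eta=\Theta(1/\sqrt T)$, the last accepted policy has the same rate as the random draw. After doubling $\eta$, the theorem applies to every horizon between $T/2$ and $T$. Every policy accepted in the second half of the run then has this rate.

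*Outline of Proof Idea.* Call a time *tight* if neither cost is more than $\mathcal O(\alpha)$ below its threshold $d_i+\eta$. Inequality (5) provides a good policy at or after the last tight time. We then prove that every round either moves the policy by $\mathcal O(\alpha)$ or ends at a tight time. Once tight times stop, the two constraints act separately. A stretch of corrections to one constraint may lose reward. To reach the other constraint, however, the algorithm must cross a region where it takes only reward steps, and these repay the loss. The details are in Appendix B.

### 4.2 Three or More Constraints

**Theorem 2.** *There is an absolute constant $T_0$ such that the following holds. Let $T\ge T_0$, $T^{-3/4}\le\alpha\le1/8$ and $0\le\eta\le1/96$. There is a problem with one state, eight actions and three constraints, in which some policy satisfies every constraint with margin $1/96$, with the following property. With an exact critic and any selection rule, CRPO accepts some time $t>2\lceil T/8\rceil$, and every such accepted time satisfies*
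$$\operatorname{gap}(\pi_t)\ge\frac{\min\{1,\alpha\sqrt T\}}{108}-16\eta .$$

For $\alpha,\eta=\Theta(1/\sqrt T)$, this gap is a constant. The random draw still succeeds, because most accepted policies come from the first quarter of the run. Discarding that quarter as a burn-in leaves only bad policies.

*Outline of Proof Idea.* Constraint 3 balances the reward during the first quarter. Constraints 1 and 2 confine another coordinate of the policy to a band narrower than one step. A slow drift pushes that coordinate out of the band, and the corrections then jump over the band in both directions. The band widens only as the reward falls, so the next accepted policy has much lower reward. See Appendix C.

The threshold does not depend on the tuning. Fix $\gamma$ and an exact critic, and consider problems with at most $p$ constraints and at most eight actions. The *error* of a run is the larger of the gap and the maximal violation of $\pi_{\rm last}$, or $2$ if $\mathcal N_0=\emptyset$. Let $\mathrm{Err}_p(T)$ be the infimum over $\alpha>0$ and $\eta\ge0$ of the worst-case error.

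**Corollary 1.** *$\mathrm{Err}_p(T)=\Theta(T^{-1/2})$ for $p\in\{1,2\}$, and $\mathrm{Err}_p(T)=\Theta(T^{-1/4})$ for $p\ge3$.*

### 4.3 Inexact Policy Evaluation

The critic of Xu et al. (2021) has error $\delta=\mathcal O(1/\sqrt T)$ with high probability. Such an error bound protects the last iterate only when there is a single constraint. Put
$$\varepsilon_T=\frac{\log|\mathcal A|}{\alpha T}+\frac{\alpha H^2}{2}+4\delta .$$

**Theorem 3.** *(a) If $p=1$ and $\eta\ge\varepsilon_T+\delta$, then $\mathcal N_0\neq\emptyset$ and*
$$\operatorname{gap}(\pi_{\rm last})\le\varepsilon_T+\alpha H(H+\delta)+\alpha T\delta^2/4 .$$
*(b) The conclusion of Theorem 2 holds for a problem with two constraints and a critic with error $\delta=H\alpha/9$.*

The critic in (b) has a persistent bias. We make no such claim for unbiased noise.

### 4.4 Rising Tolerance

Let $T=2^{m+1}-1$ with $m\ge1$. Divide the run into stages $j=0,\dots,m$ of lengths $T_j=2^{m-j}$. In stage $j$, run Algorithm 1 with stepsize $\alpha_j$ and tolerance $\eta_j$, where
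$$\alpha_j=\frac{2^{-j}}{H}\sqrt{\frac{\log|\mathcal A|}{T}},\qquad \eta_0=\frac{\log|\mathcal A|}{\alpha_0T_0}+\frac{\alpha_0H^2}2+5\delta,\qquad \eta_j=\eta_{j-1}+5\alpha_jH^2+20\delta .$$

**Theorem 4.** *For every $p$, the final time $T-1$ is accepted. The gap and every constraint violation of $\pi_{T-1}$ are at most*
$$\frac{8}{1-\gamma}\sqrt{\frac{\log|\mathcal A|}{T}}+26\,\delta\log_2T .$$

The tolerance is loosened as the end approaches. This makes the best policy of one stage strictly feasible for the next, so the corrections cannot continue for a whole stage. The proof is in Appendix E.

## 5 Conclusion

With exact evaluation, the last accepted policy of CRPO matches the worst-case rate of its random output exactly when there are at most two constraints. Under bounded critic errors the threshold is one constraint. A rising tolerance removes the restriction.

Our results are theoretical and tabular, and we have not optimized $C_\gamma$. The counterexample depends on $T$, $\alpha$ and $\eta$, so it rules out a uniform guarantee. Whether one fixed problem can fail for infinitely many horizons remains open.

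# Supplementary Materials

## A Proof of Lemma 1 and a Consequence

Let $\delta=0$. By (1) and (2),
$$D(z\|\pi_t)-D(z\|\pi_{t+1})=\langle\nu_z,\log(\pi_{t+1}/\pi_t)\rangle=\alpha G_t(z)-\langle\nu_z,e_t\rangle .$$
Summing gives (4). Taking $z=\pi_l$ in (4) shows that $\sum_tG_t(\pi_l)\ge0$. For any two policies,
$$\sum_tG_t(z)-\sum_tG_t(z')=\mathcal L(z)-\mathcal L(z').\tag{6}$$
With $z'=\pi_l$, this turns (4) into (5).

A critic error $\delta$ changes each value of $\log\pi_{t+1}$ by at most $2\alpha\delta$. Since (4) is used twice to derive (5), the stated error terms follow. ∎

**Lemma 2.** *Let $\eta\ge\varepsilon_T+\delta$. Let $r<T$ be either $0$ or a time with $J_i(\pi_r)\ge d_i+\varepsilon_T$ for all $i\ge1$. Then at least one of the following holds:*

1. *Some accepted $k\ge r$ has $\operatorname{gap}(\pi_k)\le\varepsilon_T$.*
2. *$\operatorname{gap}(\pi_r)\le\varepsilon_T$, and some time before $r$ is accepted.*

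*In particular, taking $r=0$, some accepted policy has gap at most $\varepsilon_T$.*

*Proof.* Suppose both fail. On $[0,r)$, either $n_0=0$ or $\operatorname{gap}(\pi_r)>\varepsilon_T$. In both cases $\mathcal L(\pi^*)-\mathcal L(\pi_r)\ge r\varepsilon_T$. Since $D(\pi^*\|\pi_0)\le\log|\mathcal A|$, inequality (5) gives
$$D(\pi^*\|\pi_r)\le(1-r/T)\log|\mathcal A| .$$
Every $t\in[r,T)$ has $G_t(\pi^*)>\varepsilon_T$. For reward steps this is because item 1 fails, and for constraint steps because $\eta-\delta\ge\varepsilon_T$. By (4), each of these steps lowers $D(\pi^*\|\pi_t)$ by more than $\log|\mathcal A|/T$. Thus $D(\pi^*\|\pi_T)<0$, which is impossible. ∎

## B Proof of Theorem 1: At Most Two Constraints

Put $K=8H^2$ and $L=128K^2$. The letter $C$ denotes a constant that depends only on $H$, at most polynomially, and may change between lines. Numbered constants are fixed constants of the same kind.

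### B.1 Supporting Lemmas for Proof of Theorem 1

**Lemma 3 (Local geometry).** *Let $\pi$ have full support, and write $D=D(z\|\pi)$ and $\sigma=\sigma_i(\pi)$.*

*(a) $|J_i(z)-J_i(\pi)|\le\min\{\sqrt{2HD},\ K(\sigma\sqrt D+D)\}$.*

*(b) $|\sigma_i(z)-\sigma|\le K\sqrt D$.*

*(c) Let $|\beta|\le1/(4K)$ and $\pi'=\pi^{i,\beta}$, with normalizer $e$. Then, for every $j$,*
$$\langle\nu_z,e\rangle\le\beta^2(\sigma+K\sqrt D)^2,\qquad \sqrt{D(\pi'\|\pi)}\le2|\beta|\sigma,$$
$$\beta\big(J_i(\pi')-J_i(\pi)\big)\ge\beta^2\sigma^2/4,\qquad |J_j(\pi')-J_j(\pi)|\le K|\beta|\min\{1,\sigma\}.$$

*Proof.* Drop the index $i$, and let $\|\cdot\|_z$ be the norm of $L^2(\nu_z)$.

Stop a trajectory at an independent time that equals $h$ with probability $(1-\gamma)\gamma^h$. The chain rule shows that the stopped trajectories under $z$ and $\pi$ have KL divergence $HD$. Their final state-action pairs have laws $\nu_z$ and $\nu_\pi$, so $\mathrm{KL}(\nu_z\|\nu_\pi)\le HD$. Consequently $\|\nu_z-\nu_\pi\|_1\le\sqrt{2HD}$ and $\|\sqrt{\nu_z}-\sqrt{\nu_\pi}\|_2\le\sqrt{HD}$. The latter gives
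$$\big|\|f\|_z-\|f\|_\pi\big|\le\|f\|_\infty\sqrt{HD}\quad\text{for every }f.\tag{7}$$

(a) The first bound follows from $|c_i|\le1$. For the second, use $\langle\nu_\pi,A_\pi\rangle=0$, Cauchy–Schwarz and (7):
$$|\langle\nu_z-\nu_\pi,A_\pi\rangle|\le\sqrt{HD}\,\big(\|A_\pi\|_z+\|A_\pi\|_\pi\big)\le\sqrt{HD}\,\big(2\sigma+2H\sqrt{HD}\big).$$

(b) Let $f=V_z-V_\pi$ and $b(s)=\sum_a(z-\pi)(a|s)Q_\pi(s,a)$. The Bellman equations give
$$f(s)=b(s)+\sum_az(a|s)\,\gamma\mathsf Pf(s,a).$$
Pinsker's inequality gives $\|b\|_z\le H\sqrt{2D}$. Since $\gamma\sum_{s,a}\nu_z(s,a)\mathsf P(s'|s,a)\le\nu_z(s')$, Jensen's inequality gives $\|\gamma\mathsf Pf\|_z\le\sqrt\gamma\|f\|_z$. Hence
$$\|f\|_z\le\frac{\|b\|_z}{1-\sqrt\gamma}\le2H^2\sqrt{2D}.$$
As $A_z-A_\pi=\gamma\mathsf Pf-f$, we get $\|A_z-A_\pi\|_z\le6H^2\sqrt D$. By (7), $|\|A_\pi\|_z-\sigma|\le2H^2\sqrt D$. Adding these proves (b).

(c) Fix $s$. Let $\psi(x)=\log\sum_a\pi(a|s)e^{xA_\pi(s,a)}$ and $v(s)=\psi''(0)\le H^2$. For $|x|\le|\beta|$, the distribution $\pi^{i,x}(\cdot|s)$ is within a factor $2$ of $\pi(\cdot|s)$. Since $\psi''(x)$ is the variance of $A_\pi(s,\cdot)$ under it, $v/2\le\psi''(x)\le2v$. Integrating gives
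$$e(s)\le\beta^2v,\qquad \mathrm{KL}\big(\pi'(\cdot|s)\|\pi(\cdot|s)\big)=\int_0^\beta x\psi''(x)\,dx\le\beta^2v,\qquad \beta\psi'(\beta)\ge\beta^2v/2 .$$
By (7), $|\|\sqrt v\|_z-\sigma|\le K\sqrt D$, which proves the first claim.

Now take $z=\pi'$ and put $W=\|\sqrt v\|_{\pi'}$. Then $\sqrt{D(\pi'\|\pi)}\le|\beta|W$, so $|W-\sigma|\le W/4$ and $4\sigma/5\le W\le4\sigma/3$. This proves the second claim. By (1), $\beta(J_i(\pi')-J_i(\pi))\ge\beta^2W^2/2$, which proves the third. The fourth follows from the second, part (a), and $\sigma\le H$. ∎

For the rest of Appendix B, assume $\delta=0$ and $\alpha\sqrt T\le1/(8K)$, as in Theorem 1. We may assume $p=2$ by adding trivial constraints. Write $g_i=J_i-d_i-\eta$.

**Lemma 4 (One constraint costs nothing).** *Suppose $G_t(z)\ge0$ on $[k,l)$. Fix a constraint $i$, and put*
$$S=\sum_{t\in[k,l):\,i_t\ne i}\sigma_{i_t}(\pi_t),\qquad R^2=\max_{k\le t\le l}D(z\|\pi_t).$$
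*Then $R^2\le D(z\|\pi_k)+\mathcal E(z)\le2D(z\|\pi_k)+L\alpha^2(1+S)$.*

*Proof.* The first inequality follows from (4) on each initial subinterval. Write $s_t=\sigma_{i_t}(\pi_t)$. Summing the changes in $J_i$ and using Lemma 3(a,c),
$$\frac\alpha4\sum_{i_t=i}s_t^2\le J_i(\pi_k)-J_i(\pi_l)+K\alpha S\le KR+K\alpha S .$$
Also $\sum_{i_t\ne i}s_t^2\le HS$. By Lemma 3(c),
$$\begin{aligned}\mathcal E(z)&\le2\alpha^2\sum_ts_t^2+2K^2\alpha^2TR^2\\&\le8K\alpha R+9K\alpha^2S+R^2/4\\&\le R^2/2+64K^2\alpha^2(1+S).\end{aligned}$$
Substitute the first inequality for $R^2$ and rearrange. ∎

**Lemma 5 (A round barely moves or ends near both thresholds).** *There is $C_1$ such that, for consecutive accepted times $k<l$, one of the following holds:*

*(i) $|J_0(\pi_t)-J_0(\pi_k)|\le C_1\alpha$ for all $t\in[k,l]$.*

*(ii) $g_1(\pi_l)\ge-C_1\alpha$ and $g_2(\pi_l)\ge-C_1\alpha$.*

*Proof.* Let $x=\pi_k$ and $R^2=\max_{k\le t\le l}D(x\|\pi_t)$. All gains of $x$ on $[k,l)$ are nonnegative. By Lemma 3(a), any bound $R\le C\alpha$ implies (i).

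If the round uses at most one constraint, Lemma 4 gives $R^2\le L\alpha^2(1+H)$. So assume it uses both. Let $i=i_{l-1}$, let $j$ be the other constraint, and let $\tau$ be the last time in the round with $i_\tau=j$.

*Step 1: the final run.* For any $z$, (4) and Lemma 3(a) give $\sqrt{D(z\|\pi_{\tau+1})}\le\sqrt{D(z\|\pi_\tau)}+\alpha H$. If $g_i(z)\le0$, Lemma 4 applies on $[\tau+1,l)$ with $S=0$. Thus
$$g_i(z)\le0\ \Longrightarrow\ \sqrt{D(z\|\pi_t)}\le2\sqrt{D(z\|\pi_\tau)}+C\alpha\quad\text{for }\tau\le t\le l.\tag{8}$$

*Step 2: the larger gradient keeps its size.* Label the constraints so that $\sigma:=\sigma_2(x)\ge\sigma_1(x)$. The index $i$ may be either $1$ or $2$. By Lemma 3(b,c),
$$R^2\le\mathcal E(x)\le\alpha^2H^2+T\alpha^2(\sigma+2KR)^2 .$$
Hence $R\le\alpha H+\sigma/(8K)+R/4$, that is, $KR\le\frac43KH\alpha+\sigma/6$. If $\sigma\le384KL\alpha$, then $R\le C\alpha$ and we are done. Otherwise $KR\le\sigma/2$, and Lemma 3(b) gives
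$$\sigma/2\le\sigma_2(\pi_t)\le3\sigma/2\quad\text{for }k\le t\le l.\tag{9}$$

*Step 3: a weighted sum of the constraints is small near $\pi_\tau$.* From now on, $n_1,n_2,\mathcal L$ and $\mathcal E$ refer to $[k,\tau)$. Lemma 4 for constraint $1$, together with (9), gives
$$\max_{k\le t\le\tau}D(x\|\pi_t)\le\mathcal E(x)\le2L\alpha^2(H+\sigma n_2).\tag{10}$$
If $\sigma n_2\le288^2L$, then (10) and (8) with $z=x$ give $R\le C\alpha$. So assume $\sigma n_2>288^2L$.

Subtract (4) for $z$ from (4) for $x$, and use (6). Dropping nonpositive terms on the right yields
$$\alpha\big(\mathcal L(x)-\mathcal L(z)\big)\le D(z\|\pi_\tau)-D(z\|x)+\mathcal E(x).$$
The interval has one reward step and $x$ is accepted, so
$$\mathcal L(x)-\mathcal L(z)\ge n_1g_1(z)+n_2g_2(z)-\sqrt{2HD(z\|x)} .$$
Since $\alpha\sqrt{2HD}-D\le\alpha^2H/2$ for all $D\ge0$, we obtain
$$\alpha\big(n_1g_1(z)+n_2g_2(z)\big)\le D(z\|\pi_\tau)+\alpha^2H/2+\mathcal E(x).$$
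Call $z$ *near* if $D(z\|\pi_\tau)\le(288L\alpha)^2$. For such $z$, the three terms on the right are at most $1$, $1$ and $4$ times $L\alpha^2\sigma n_2$. Therefore
$$n_1g_1(z)+n_2g_2(z)\le6L\alpha\sigma n_2\quad\text{for every near }z.\tag{11}$$

*Step 4: some near policy satisfies constraint $i$.* If $g_i(\pi_\tau)\le0$, take $\pi_\tau$. Otherwise both $g_1$ and $g_2$ are positive at $\pi_\tau$, and (11) gives $0<g_2(\pi_\tau)\le6L\alpha\sigma$.

Let $\beta=96L\alpha/\sigma\le1/(4K)$ and $z_\pm=\pi_\tau^{2,\pm\beta}$. By (9) and Lemma 3(c), both policies are near, and
$$\pm\big(J_2(z_\pm)-J_2(\pi_\tau)\big)\ge\beta\sigma^2/16=6L\alpha\sigma .$$
Thus $g_2(z_-)\le0$. Also $g_2(z_+)>6L\alpha\sigma$, so (11) forces $g_1(z_+)<0$. One of $z_\pm$ therefore satisfies constraint $i$.

For the near policy $z$ just found, (8) gives $D(z\|\pi_l)\le C\alpha^2$. By Lemma 3(a), $g_j(\pi_l)\ge g_j(\pi_\tau)-C\alpha>-C\alpha$. Finally, $g_i(\pi_l)\ge g_i(\pi_{l-1})-K\alpha>-K\alpha$. This is (ii). ∎

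**Lemma 6 (Loss along one constraint).** *There is $C_2$ with the following property. Let $k$ be accepted, let $i_t\in\{0,i\}$ on $[k,l)$, and let $i_{l-1}=i\neq0$. Then*
$$J_0(\pi_k)-J_0(\pi_l)\le C_2\alpha\big(\sigma_0(\pi_l)+\alpha+\alpha^2(l-k)\big).$$

*Proof.* We may replace $k$ by the accepted time in $[k,l)$ of largest reward. Then $z=\pi_k$ has nonnegative gains. Let $\bar\sigma=\max_{k\le t\le l}\sigma_0(\pi_t)$. Lemma 4 gives
$$R^2\le\mathcal E(z)\le L\alpha^2(1+n_0\bar\sigma).$$

Put $\ell=J_0(z)-J_0(\pi_{l-1})$. Since $J_i(\pi_{l-1})>J_i(z)$, inequality (5) on $[k,l-1)$ gives $\alpha n_0\ell\le\mathcal E(z)$. If $n_0\bar\sigma\ge1$, this yields $\ell\le2L\alpha\bar\sigma$. If $n_0\bar\sigma<1$, then $R^2\le2L\alpha^2$, and Lemma 3(a) yields $\ell\le K(\bar\sigma R+R^2)$. In both cases $\ell\le C\alpha(\bar\sigma+\alpha)$.

The last step has $\sqrt{D(\pi_l\|\pi_{l-1})}\le2\alpha H$. By Lemma 3(a), it also loses at most $C\alpha(\bar\sigma+\alpha)$.

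It remains to bound $\bar\sigma$. By Lemma 3(b),
$$\bar\sigma\le\sigma_0(\pi_l)+2KR\le\sigma_0(\pi_l)+C\alpha+C\alpha\sqrt{n_0\bar\sigma}.$$
Hence $\bar\sigma\le2\sigma_0(\pi_l)+C\alpha+C\alpha^2n_0$. ∎

**Lemma 7 (Gain between constraints).** *Let $B=8C_2$. Suppose $[k,l)$ contains only reward steps, and $J_j(\pi_l)-J_j(\pi_k)\ge KB\alpha$ for some $j$. Then*
$$J_0(\pi_l)-J_0(\pi_k)\ge C_2\alpha\big(\sigma_0(\pi_k)+\alpha\big)-C\alpha^3(l-k).$$

*Proof.* Write $s_t=\sigma_0(\pi_t)$. Lemma 3(b,c) gives
$$\sum_ts_t\ge B,\qquad s_{t+1}\ge s_t-2K\alpha s_t,\qquad J_0(\pi_l)-J_0(\pi_k)\ge\frac\alpha4\sum_ts_t^2 .$$
Let $I$ be the shortest initial segment of $[k,l)$ with $\sum_Is_t\ge B$. For $t\in I$ we have $s_t\ge s_k-2KB\alpha$. With $B'=2KB+1$, it follows that
$$B(s_k+\alpha)\le\sum_{t\in I}s_t(s_t+B'\alpha)\le2\sum_{t\in I}s_t^2+B'^2\alpha^2(l-k).$$
Multiply by $\alpha/8$. ∎

### B.2 Proof of Theorem 1

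Put $\kappa=(C_1+KB+2K)\alpha$. Call $t$ *tight* if $g_1(\pi_t)\ge-\kappa$ and $g_2(\pi_t)\ge-\kappa$. Take $C_\gamma$ large enough that $\eta\ge\varepsilon_T+\kappa$. Every tight time then satisfies the hypothesis of Lemma 2.

We first show that if $k\le l$ are accepted and no time in $[k,l]$ is tight, then
$$J_0(\pi_l)\ge J_0(\pi_k)-C\alpha.\tag{12}$$

List the constraint steps of $[k,l)$ in order, and split the list into maximal groups that use the same constraint. Let group $q$ have its first step at time $k_q+1$ and its last at time $l_q-1$. The time $k_1$ is accepted.

Suppose group $q$ is followed by a group that uses constraint $j$. At time $l_q-1$ the other constraint is violated and the time is not tight, so $g_j(\pi_{l_q-1})<-\kappa$. Hence $g_j(\pi_{l_q})<-\kappa+K\alpha<0$. Thus $k_{q+1}\ge l_q$, and $k_{q+1}$ is accepted. Moreover $g_j(\pi_{k_{q+1}})>-K\alpha$, because constraint $j$ is violated one step later. The reward steps in $[l_q,k_{q+1})$ therefore raise $J_j$ by at least $KB\alpha$.

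Apply Lemma 6 on $[k_q,l_q)$ and Lemma 7 on $[l_q,k_{q+1})$. The terms $C_2\alpha(\sigma_0(\pi_{l_q})+\alpha)$ cancel, leaving
$$J_0(\pi_{k_{q+1}})\ge J_0(\pi_{k_q})-C\alpha^3(k_{q+1}-k_q).$$
These losses total at most $C\alpha^3T\le C\alpha$. The last group loses at most $C\alpha$ by Lemma 6. All remaining steps are reward steps, which do not decrease $J_0$. This proves (12).

By Lemma 2, $\mathcal N_0\ne\emptyset$. Let $l$ be the last accepted time. Let $r$ be the last tight time in $[0,l]$, or $0$ if there is none. Lemma 2 gives $k\in[r,l]$ with $\operatorname{gap}(\pi_k)\le\varepsilon_T$. Either $k$ is accepted, or $k=r$ is tight and is preceded by an accepted time. There are three cases.

- If $k=l$, we are done.
- If $k$ is not tight, then it is accepted and $[k,l]$ contains no tight time. So (12) applies.
- Otherwise $k=r<l$, and there are consecutive accepted times $k'\le r<l'\le l$. Since $l'$ is not tight, alternative (i) of Lemma 5 holds. Thus $\operatorname{gap}(\pi_{l'})\le\varepsilon_T+2C_1\alpha$, and (12) applies from $l'$ to $l$.

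In every case $\operatorname{gap}(\pi_l)\le\varepsilon_T+C\alpha$. The violation bound holds because $l$ is accepted. ∎

## C Proof of Theorem 2 and Corollary 1: Three Constraints

### C.1 Proof of Theorem 2

**The problem.** Put
$$\lambda=\alpha/3,\qquad M=\lceil T/8\rceil,\qquad \rho=\frac1{4T},\qquad \theta=\max\{4/\sqrt T,\,2\lambda\}.$$
For large $T$ we have $\theta\le1/8$. The actions are $(u,v,w)\in\{\pm1\}^2\times\{0,1\}$, and
$$3c_0=v+\rho u-w,\quad 3c_1=u-\frac w{16},\quad 3c_2=-u+\theta v-\frac w{16},\quad 3c_3=v-\frac w{16}.$$
The limits are defined by
$$3(d_1+\eta)=\tanh(\lambda\rho M),\qquad 3(d_2+\eta)=\lambda/4,\qquad d_3+\eta=0.$$

Write $\bar u,\bar v,\bar w$ for the means under a policy. A policy with means $(0,0,1)$ satisfies all constraints with margin at least $1/48-\eta\ge1/96$. A policy with means $(0,0,48\eta)$ is feasible, so $J_0(\pi^*)\ge-16\eta$.

**The iterates.** Let $n_i$ count the steps of type $i$ before time $t$. With one state, $\pi_t\propto\exp(\lambda(Uu+Vv+Ww))$, where
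$$U=\rho n_0-n_1+n_2,\qquad V=n_0-\theta n_2-n_3,\qquad W=-n_0+\frac{n_1+n_2+n_3}{16}.$$
So $\bar u=\tanh(\lambda U)$, $\bar v=\tanh(\lambda V)$ and $\bar w=1/(1+e^{-\lambda W})$. With $y=\bar w/16$, the three tests are
$$\text{(T1) }\ \bar u-y\le\tanh(\lambda\rho M),\qquad \text{(T2) }\ -\bar u+\theta\bar v-y\le\lambda/4,\qquad \text{(T3) }\ \bar v-y\le0 .$$

A step on constraint 3 requires $V>0$, so $n_3\le n_0$ at all times. When $n_0\ge M$, we have $W\le-T/16$. Since $\lambda\ge T^{-3/4}/3$, for large $T$ this gives
$$y\le e^{-\lambda T/16}<\lambda\rho/2\quad\text{whenever }n_0\ge M.\tag{13}$$

**First phase: $n_0\le M$.** We show by induction that $n_1=n_2=0$ and $\bar v-y\le2\lambda$. Both hold initially. They imply $0\le\bar u\le\tanh(\lambda\rho M)$ and $\theta\bar v-y\le\theta(\bar v-y)\le\lambda/4$, so (T1) and (T2) pass. A reward step starts from $\bar v-y\le0$ and raises this quantity by at most $2\lambda$. A step on constraint 3 lowers it. This completes the induction.

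Since $n_3\le n_0$, the $(M+1)$-st reward step occurs by time $2M$. Just before it, $V$ is a nonnegative integer, while (T3) and (13) give $\bar v<\tanh\lambda$. So $V=0$ and $n_3=M$, and that step occurs exactly at time $2M$.

**Second phase: $t>2M$.** Now $\rho(M+1)\le\rho n_0\le1/4$. If $n_1\le n_2$, then $\bar u\ge\tanh(\lambda\rho M)+\lambda\rho/2$, and (T1) fails by (13). If $n_1>n_2$, then $U\le-3/4$ and (T1) passes. It follows that $n_1\le n_2+1$ throughout, and that
$$\bar u\ge-\lambda\ \text{ at all times},\qquad \bar u\le-\tanh(3\lambda/4)\le-0.7\lambda\ \text{ at accepted times}.\tag{14}$$

At an accepted time, (T2), (13) and (14) give $\theta\bar v\le-\lambda/3$. Therefore
$$J_0(\pi_t)\le\frac{\bar v}3\le-\frac{\lambda}{9\theta}\le-\frac{\min\{1,\alpha\sqrt T\}}{108},$$
which is the claimed bound on the gap.

Finally, suppose no time in the second phase is accepted. Then $n_0=M+1$ and $M\le n_3\le M+1$ throughout the phase, so $V\le1-\theta n_2$. By (14), a step on constraint 2 requires $\bar v>-\lambda/\theta$. As $\lambda/\theta\le1/2$, this requires $V>-2/\theta$. Hence
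$$n_2\le1+\frac1\theta+\frac2{\theta^2}\le\frac3{\theta^2}\le\frac{3T}{16}.$$
Counting all steps gives $T\le2(M+1)+1+3T/8\le5T/8+5$, which is false for large $T$. ∎

### C.2 Proof of Corollary 1

**Upper bounds.** For $p\le2$, use Theorem 1. For general $p$, let $\eta\ge\varepsilon_T$, and let $z$ be the accepted policy of largest reward. Lemma 2 gives $\operatorname{gap}(z)\le\varepsilon_T$. All gains of $z$ are nonnegative, so (4) gives $D(z\|\pi_{\rm last})\le T\alpha^2H^2/2$. By Lemma 3(a),
$$\operatorname{gap}(\pi_{\rm last})\le\varepsilon_T+H^{3/2}\alpha\sqrt T .$$
Take $\alpha=T^{-3/4}$, and let $\eta$ be $\varepsilon_T$ computed with $|\mathcal A|=8$.

**Lower bounds.** Consider one state, actions $u=\pm1$, and one constraint.

1. Let $c_0=0$, $c_1=u$ and $d_1=-\min\{\eta,1\}$. The policy never moves, and the violation is $\min\{\eta,1\}$.
2. Let $c_0=\Delta u$ with $\Delta=\min\{1,1/(\alpha T)\}$, and $c_1=d_1=0$. Then $\bar u\le\tanh1$ throughout, and the gap is at least $\Delta/5$.
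3. For $\eta\le1$, let $c_0=c_1=u$ and $d_1=\tanh(\alpha)/2-\eta$. The mean $\bar u$ alternates between $0$, which is accepted, and $\tanh\alpha$, which is not. The gap is $\tanh(\alpha)/2-\eta$.

Examples 1 and 3 give error at least $\tanh(\alpha)/4$. With Example 2, the error is $\Omega(T^{-1/2})$ for every tuning.

The same examples give $\Omega(T^{-1/4})$ unless $T^{-3/4}\le\alpha\le1/8$ and $\eta\le10^{-4}T^{-1/4}$. In that case, Theorem 2 gives $\Omega(T^{-1/4})$ for $p\ge3$. ∎

## D Proof of Theorem 3: Inexact Policy Evaluation

(a) By Lemma 2, there is a last accepted time $l$. Let $r$ be the last rejected time before $l$, or $0$ if there is none. At a rejected time, $J_1>d_1+\eta-\delta\ge d_1+\varepsilon_T$. So Lemma 2 gives $k\in[r,l]$ with $\operatorname{gap}(\pi_k)\le\varepsilon_T$. All steps in $[k,l)$, except possibly the first, are reward steps.

Consider one step $\pi\to\pi'$ at a fixed state, and put $y=\|\pi'-\pi\|_1$. The update rule and Pinsker's inequality give
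$$\beta_t\langle\pi'-\pi,\bar Q_t^{i_t}\rangle=\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|\pi')\ge y^2 .$$
Thus $y\le\alpha(H+\delta)$, and by (1) any step loses at most $\alpha H(H+\delta)$ in reward. For a reward step,
$$\langle\pi'-\pi,Q^0_\pi\rangle\ge y^2/\alpha-\delta y\ge-\alpha\delta^2/4 .$$
By (1), it loses at most $\alpha\delta^2/4$. Summing over $[k,l)$ proves the bound.

(b) In Appendix C.1, delete the coordinate $u$ and constraint 1. Let the critic be exact, except that it adds the constant $H\lambda/3=H\alpha/9$ to $Q^2$ once $n_0>M$. This does not change the update on any constraint, but it adds $\lambda$ to the left side of (T2).

The first phase proceeds as before, with $\bar u=0$. In the second phase, (T2) reads as if $\bar u=-\lambda$, a value that satisfies both bounds in (14). The argument after (14) therefore applies with $n_1=0$. ∎

## E Proof of Theorem 4: Rising Tolerance

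We show by induction that stage $j$ accepts a policy with gap at most $\eta_j$. For $j=0$, this is Lemma 2 with horizon $T_0=2^m$.

Let $j\ge1$, and let $z$ be the accepted policy of largest reward in stage $j-1$. Then $\operatorname{gap}(z)\le\eta_{j-1}$ and $J_i(z)\le d_i+\eta_{j-1}+\delta$. All gains of $z$ in stage $j-1$ are at least $-2\delta$. Apply (4), with its error term, from the time of $z$ to the first time $k$ of stage $j$:
$$D(z\|\pi_k)\le\alpha_{j-1}T_{j-1}\big(\alpha_{j-1}H^2/2+4\delta\big)=\alpha_jT_j\big(4\alpha_jH^2+16\delta\big).$$

Put $\Delta_j=\eta_j-\eta_{j-1}-2\delta=5\alpha_jH^2+18\delta$. Every constraint step of stage $j$ has $G_t(z)>\Delta_j$. Suppose every reward step of that stage also had $G_t(z)\ge\Delta_j$. By (4), the divergence at the end of the stage would be at most
$$\alpha_jT_j\big(4\alpha_jH^2+16\delta-\Delta_j+\alpha_jH^2/2+2\delta\big)<0,$$
which is impossible. So stage $j$ accepts a policy with gap at most $\eta_{j-1}+\Delta_j\le\eta_j$.

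Stage $m$ consists of the single time $T-1$. That time is therefore accepted, with gap at most $\eta_m$ and violations at most $\eta_m+\delta$. Since $2^m\ge T/2$, $\sum_{j\ge1}\alpha_j\le\alpha_0$ and $1\le m\le\log_2T$,
$$\eta_m+\delta\le\tfrac{15}2H\sqrt{\frac{\log|\mathcal A|}{T}}+(6+20m)\delta\le8H\sqrt{\frac{\log|\mathcal A|}{T}}+26\,\delta\log_2T .\qquad∎$$
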